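# A Short Convergence Proof of a Duality Algorithm for Strongly Monotone Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Moudafi's convergence theorem for the Bermúdez–Moreno algorithm applied to $g\in A(u)+BT(B^*u)$ in Hilbert spaces. Here $A$ and $T$ are maximal monotone, $A$ is $\alpha$-strongly monotone, $B$ is bounded and linear, and the parameter $\lambda$ satisfies $\|B^*\|^2<2\alpha\lambda$. If the inclusion has a solution, the primal iterates converge strongly and the multipliers converge weakly. The proof squares one identity and passes to the limit in two inclusions. It needs no dual operator, no theory of averaged mappings and no asymptotic regularity step.

**AMS subject classification:** Primary, 47H05, 65K10; Secondary, 49J53, 90C25.

**Keywords.** Variational inclusions, duality algorithm, maximal monotone operators, splitting methods.

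## 1 Introduction and preliminaries

In [10], A. Moudafi extended a duality algorithm of Bermúdez and Moreno [3] to the inclusion

$$g\in A(u)+BT(B^*u). \tag{1.1}$$

Here $V$ and $E$ are real Hilbert spaces, $g\in V$, the operators $A$ on $V$ and $T$ on $E$ are maximal monotone, and $B:E\to V$ is bounded and linear with adjoint $B^*$. His main result, [10, Theorem 2.1], concerns a strongly monotone $A$. Three cases indicate its scope.

i) If $A$ is linear, symmetric and coercive and $T$ is a subdifferential, we are in the setting that Aujol [1] took from [3] and applied to image restoration.

ii) If $A=I$ and $T$ is the subdifferential of a support function, (1.1) describes the denoising models of Section 3.

iii) If $A=I$ and $B=0$, the multipliers follow the proximal point algorithm [12] for $T^{-1}$. By Güler's example [8], they need not converge strongly.

We know of two ways of proving the theorem. The first goes back to Gabay [7] and Tseng [14] and reads the algorithm as forward-backward splitting for a dual inclusion; see [6, Section 5] and [5, Section 8.4.4]. One checks that a dual operator is cocoercive, proves the forward-backward theorem, and then recovers the primal sequence. The forward-backward theorem is itself obtained either from averaged mappings and the Krasnosel'skii–Mann theorem [2], or from direct estimates [6, Theorem 4.1].

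The second way works on the iterates themselves. In [10], the problem is recast as a fixed point system for the Yosida approximation, and a resolvent inequality gives a descent estimate. One then identifies the limit of the resolvents, proves that $y_{n+1}-y_n\to0$ (asymptotic regularity), and studies the weak cluster points of the multipliers $y_n$. A direct proof for subdifferentials, covering a more general algorithm, is given in [4, Theorem 8]. It also passes through asymptotic regularity.

Our purpose is to shorten the argument. We attach to each multiplier $y_n$ a point of the graph of $A$ and a point of the graph of $T$, both containing *that same* $y_n$. One step of the algorithm is then a linear identity. Squaring it shows that the other coordinates of both points converge strongly, so a weak cluster point of $(y_n)$ satisfies both optimality conditions at once. The dual operator, the fixed point reformulation and the asymptotic regularity step all disappear, and strong convergence needs no separate argument.

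The gain is in length and prerequisites; the theorem and the individual devices are not new. The use of three sequences comes from Tseng's alternating minimization algorithm [14]. Our estimate is a form of $(\star\star)$ in [10] and of (19) in [4]. Expanding a square along a monotone graph is Minty's device [9], which Svaiter [13] used in a similar streamlining for the Douglas–Rachford method. The uniqueness of the cluster point is Opial's argument [11], written out in full below.

We now fix the terminology. An operator $M$ on a real Hilbert space is monotone if $\langle \xi-\xi',x-x'\rangle\ge0$ whenever $\xi\in M(x)$ and $\xi'\in M(x')$. It is $\alpha$-strongly monotone, with $\alpha>0$, if $M-\alpha I$ is monotone. It is maximal monotone if it is monotone and has no proper monotone extension. In that case, Minty's theorem [9] states that $J_\lambda^M=(I+\lambda M)^{-1}$ is single-valued and everywhere defined for each $\lambda>0$. The Yosida approximation $M_\lambda=(I-J^M_\lambda)/\lambda$ satisfies, by definition,

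$$J_\lambda^M(x)+\lambda M_\lambda(x)=x,\qquad M_\lambda(x)\in M(J^M_\lambda(x)). \tag{1.2}$$

Minty's theorem serves only to define the iterates. Beyond it, we use only the elementary properties of weak convergence in a Hilbert space.

## 2 The main result

Given $\lambda>0$ and $y_0\in E$, the algorithm of [10] is

$$\begin{cases}u_n\in A^{-1}(g-By_n),\\ y_{n+1}=T_\lambda(B^*u_n+\lambda y_n).\end{cases} \tag{2.3}$$

It is well defined when $A$ is maximal monotone and $\alpha$-strongly monotone. Indeed, $A-\alpha I$ is then maximal monotone, so $A^{-1}=(\alpha I+(A-\alpha I))^{-1}$ is single-valued and everywhere defined.

We need one standard consequence of maximality.

**Lemma 2.1** *Let $M$ be maximal monotone and let $\xi_k\in M(x_k)$. If $x_k\to x$ strongly and $\xi_k\to\xi$ weakly, then $\xi\in M(x)$.*

**Proof.** For $\xi'\in M(x')$, the inequality $\langle\xi_k-\xi',x_k-x'\rangle\ge0$ passes to the limit because $(\xi_k)$ is bounded. Thus adding $(x,\xi)$ to the graph of $M$ preserves monotonicity, and maximality gives $\xi\in M(x)$. ∎

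In the theorem, the condition $0<1/\lambda<2\alpha/\|B^*\|^2$ of [10] is written so as to include $B=0$. The existence of a solution, which is assumed tacitly in [10], is made explicit; see Remark 2.1.

**Theorem 2.1** *Let $A$ and $T$ be maximal monotone, let $A$ be $\alpha$-strongly monotone, and let $B$ be bounded and linear. Suppose that $c:=2\alpha\lambda-\|B^*\|^2>0$ and that (1.1) has a solution $u$. Then, for every $y_0\in E$, the sequence $(u_n)$ of (2.3) converges strongly to $u$, and $(y_n)$ converges weakly to a point of*

$$Y:=\{y\in T(B^*u):\ g-By\in A(u)\}.$$

**Proof.** Put $v_{n+1}=J_\lambda^T(B^*u_n+\lambda y_n)$. By (1.2) and (2.3), for $n\ge1$,

$$g-By_n\in A(u_n),\qquad y_n\in T(v_n), \tag{2.4}$$

$$v_{n+1}+\lambda y_{n+1}=B^*u_n+\lambda y_n. \tag{2.5}$$

Since $u$ solves (1.1), the set $Y$ is nonempty. For any $y\in Y$, (2.4), the monotonicity of $T$ and the strong monotonicity of $A$ give

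$$\langle v_{n+1}-B^*u,\,y_{n+1}-y\rangle\ge0,\qquad \langle B^*(u_n-u),\,y_n-y\rangle\le-\alpha\|u_n-u\|^2 .$$

Subtract $B^*u+\lambda y$ from both sides of (2.5) and take squared norms. The two scalar products above are the cross terms, so

$$\begin{aligned}\|v_{n+1}-B^*u\|^2+\lambda^2\|y_{n+1}-y\|^2&\le\|B^*(u_n-u)+\lambda(y_n-y)\|^2\\&\le\lambda^2\|y_n-y\|^2-c\,\|u_n-u\|^2 .\end{aligned} \tag{2.6}$$

Hence $(\|y_n-y\|)_{n\ge1}$ is nonincreasing, and so convergent, for every $y\in Y$. Letting $n\to\infty$ in (2.6), we get $u_n\to u$ and $v_n\to B^*u$ strongly.

The bounded sequence $(y_n)$ has weakly convergent subsequences. Let $z$ and $z'$ be the limits of any two of them. Lemma 2.1, applied to the two inclusions (2.4), shows that $z,z'\in Y$. Therefore

$$2\langle y_n,z-z'\rangle=\|y_n-z'\|^2-\|y_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Computing its limit along the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. So the whole sequence $(y_n)$ converges weakly to $z\in Y$. ∎

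**Remark 2.1** *Assuming solvability loses nothing, since the conclusion of [10, Theorem 2.1] asserts that a solution exists. Nor does solvability follow from the other hypotheses. Take $E=V=\mathbb R$, $B=I$, $g=0$, and let $A$ and $T$ have the graphs $\{0\}\times\mathbb R$ and $\{1\}\times\mathbb R$. Both operators are maximal monotone, and $A$ is $\alpha$-strongly monotone for every $\alpha>0$. Their domains are disjoint, so (1.1) has no solution, and (2.3) gives $y_n=y_0-n/\lambda$.*

**Remark 2.2** *The estimate (2.6) can be applied at a cluster point $z$ only when both conditions defining $Y$ are known. The proof in [10] verifies only $z\in T(B^*u)$. The pair (2.4) supplies both conditions along the same subsequence, without any comparison of $y_n$ with $y_{n+1}$.*

## 3 Application to discrete image denoising

Let $g\in\mathbb R^N$ be a noisy image, $L$ an $m\times N$ matrix, and $C\subset\mathbb R^m$ a nonempty compact convex set with support function $\sigma_C$. Consider

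$$\min_{u\in\mathbb R^N}\Big\{\sigma_C(Lu)+\tfrac12\|u-g\|^2\Big\}. \tag{3.7}$$

The soft and coupled shrinkage models of [10, Section 3] correspond to a box and to a product of Euclidean balls, respectively.

Take $A=I$, $\alpha=1$, $B=L^{\top}$ and $T=\partial\sigma_C$. Then $T^{-1}$ is the normal cone operator $N_C$, and $T_\lambda(x)=P_C(x/\lambda)$, where $P_C$ is the projection onto $C$. Thus (2.3) becomes

$$\begin{cases}u_n=g-L^{\top}y_n,\\ y_{n+1}=P_C\big(y_n+\lambda^{-1}Lu_n\big).\end{cases} \tag{3.8}$$

Solvability is automatic here. The dual problem

$$\min_{y\in C}\ \tfrac12\|g-L^{\top}y\|^2 \tag{3.9}$$

has a solution by compactness. With $u=g-L^{\top}y$, its optimality condition reads $Lu\in N_C(y)$, or equivalently $y\in T(Lu)$. Such a point $u$ solves (1.1), so it is the unique minimizer of (3.7). The same equivalence shows that $Y$ is the solution set of (3.9).

Theorem 2.1 therefore recovers the conclusion of [10, Section 3]. If $\lambda>\|L\|^2/2$, then $(u_n)$ in (3.8) converges to the solution of (3.7), and $(y_n)$ converges to a solution of (3.9).

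**Remark 3.1** *Variable metrics, relaxation and errors are not treated here. For these extensions, see [6].*
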